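# Padding Suffices: An Elementary Proof of the Janossy Pooling Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Murphy, Srinivasan, Rao and Ribeiro that $k$-ary Janossy pooling is strictly more expressive than $(k-1)$-ary pooling whenever the feature space has at least two points. The proof takes a sparsest input on which a symmetric kernel is nonzero and pads it. All nonzero terms of the pooled average are then equal, so the average cannot vanish. No quotient, alternating sum or polynomial expansion is needed. The same argument separates the two classes at every input length $n\ge k$, and it also applies to max-pooling.

## 1 Introduction

A pooling layer turns an unordered collection of features into one vector. DeepSets (Zaheer et al., 2017) does this by embedding the features one at a time and adding the results. The $k$-ary Janossy pooling of Murphy et al. (2019) embeds $k$ features at a time. Their main theorem justifies the extra cost: every increase in $k$ enlarges the class of functions that the layer can represent.

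Features lie in an arbitrary set $\mathbb H$, and outputs lie in a real vector space $\mathbb F\ne\{0\}$. We write $\Pi_n$ for the permutations of $\{1,\dots,n\}$ and $\boldsymbol h_\pi$ for the reordering of $\boldsymbol h\in\mathbb H^n$ by $\pi$. As in Murphy et al., $\vec f$ denotes a function that may depend on the order of its arguments, and $\bar{\bar f}$ denotes its pooled version.

The original argument divides a $(k-1)$-ary pooled function by $h_1\cdots h_k$ and asserts that the quotient cannot be identically one. That assertion contains the whole difficulty, since the terms of a pooled average can cancel. The simplest complete proof we know of uses an alternating sum over $2^k$ inputs (Section 3). We instead choose an input at which nothing cancels.

**Contributions.** (a) We prove the theorem for every $k$ and every $\mathbb H$ with at least two points, without using any outside result. (b) The proof gives one function that separates the classes at all lengths $n\ge k$. (c) The proof never subtracts two values, so it also works with a maximum in place of the average.

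## 2 Janossy Pooling

For a finite sequence $\boldsymbol h$, let $\downarrow_k(\boldsymbol h)$ consist of its first $k$ entries, filled out with a fixed symbol $0$ if $\boldsymbol h$ is shorter than $k$.

**Definition 2.1** ($k$-ary Janossy pooling; Murphy et al., 2019). A *$k$-ary kernel* is an $\mathbb F$-valued function $\vec f$ of a length and a $k$-tuple. Its pooled function is

$$
\bar{\bar f}(\boldsymbol h)=\frac1{n!}\sum_{\pi\in\Pi_n}\vec f\big(n,\downarrow_k(\boldsymbol h_\pi)\big),\qquad n=|\boldsymbol h|. \tag{1}
$$

The set of all functions obtained in this way is $\mathcal F_k$. ◊

Any trainable parameters are absorbed into $\vec f$. The class $\mathcal F_0$ consists of the functions of the length alone.

### 2.1 Separation through Padding

Fix any feature $a$ and regard it as a blank. A nonzero pooled function can always be detected on an input padded with blanks.

**Proposition 2.1.** *Let $0\le m\le n$ and $a\in\mathbb H$. If $\bar{\bar f}\in\mathcal F_m$ is nonzero somewhere on $\mathbb H^n$, then it is nonzero at some $(x_1,\dots,x_m,a,\dots,a)\in\mathbb H^n$.*

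For example, suppose that a symmetric binary kernel vanishes at $(a,a)$ but not at $(b,a)$. Its pooled value at $(b,a,a)$ is then two thirds of its value at $(b,a)$.

When $m=k-1$, any $k$ entries of a padded input include a blank. The $k$-ary kernel that tests for the absence of blanks therefore pools to zero on all such inputs, and this gives the theorem.

**Theorem 2.1.** *If $|\mathbb H|>1$ and $k\ge1$, then $\mathcal F_{k-1}\subsetneq\mathcal F_k$. Moreover, one function in $\mathcal F_k$ differs from every member of $\mathcal F_{k-1}$ on $\mathbb H^n$, for every $n\ge k$.*

The first assertion is Theorem 2.1 of Murphy et al. (2019). Appendix A contains the full proofs of the proposition and the theorem.

**Remark 2.1** (Regular kernels). The separating kernel only has to vanish on tuples containing $a$ and be nonzero at some $(b,\dots,b)$. For $\mathbb H\subseteq\mathbb R^d$ and $0\ne v\in\mathbb F$, one can use the polynomial $v\prod_i\|x_i-a\|_2^2$ or the ReLU-representable function $v\min_i\|x_i-a\|_1$. The theorem therefore also holds when kernels are required to be continuous, polynomial, or ReLU networks.

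The proposition also confirms the example proposed by Murphy et al.

**Corollary 2.1.** *Let $\mathbb F=\mathbb R$ and $\mathbb H\subseteq\mathbb R$ with $|\mathbb H|>1$. No member of $\mathcal F_{k-1}$ equals $h_1\cdots h_k$ on $\mathbb H^k$.*

*Proof.* Fix $a\in\mathbb H$. By Proposition 2.1, no member of $\mathcal F_{k-1}$ equals $\prod_i(h_i-a)$ on $\mathbb H^k$. This product differs from $\prod_i h_i$ by a linear combination of the elementary symmetric polynomials $e_j$ with $j<k$. Each such $e_j$ is the pooling of the $(k-1)$-ary kernel $\binom kj x_1\cdots x_j$, and $\mathcal F_{k-1}$ is a vector space. ∎

### 2.2 Separation for Max-Pooling

Architectures such as PointNet (Qi et al., 2017) aggregate with a maximum. The same proof covers this operation.

**Proposition 2.2.** *Theorem 2.1 remains true if kernels take values in $[0,\infty)^d$, $d\ge1$, and the average in equation 1 is replaced by the coordinatewise maximum.*

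## 3 Related Work

**The Quotient Approach.** The theorem is due to Murphy et al. (2019), and we keep their argument for the easy inclusion $\mathcal F_{k-1}\subseteq\mathcal F_k$. Their argument for strictness divides by the features, which must therefore be nonzero scalars. It also leaves its last step unproved.

**Finite-Difference Approaches.** The mixed difference $\Delta_1\cdots\Delta_k$ annihilates every function that ignores one of $k$ variables, but it does not annihilate parity. Rommens et al. (2026, Section 3.4) give a recent account of this classical argument, and the order of parity was already studied by Minsky & Papert (1969). Since parity is symmetric, the argument proves that the hierarchy is strict. We take it as the simplest earlier proof. Within the Janossy literature, the closest work is Syed et al. (2026), who use alternating sums to extend an equality of pooled values from the axes of a grid to the whole grid.

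The difference proof is itself short, and our simplification lies in what the proof needs. That proof introduces a signed sum over a cube, shows that it cancels for each lower-order term, and computes it for the separating function. Ours symmetrizes the kernel and inspects two inputs, one constant and one padded, where the values can be read off. The max-pooling case shows that less structure is being used. Unary max-pooling already represents OR on $\{0,1\}^k$, whose $k$-th mixed difference is $\pm1$, so the difference test fails there while padding still works.

**Kernels and Anchored Decompositions.** At a fixed length $n\ge k$, equation 1 is a U-statistic, and symmetrizing its kernel is standard (Halmos, 1946; Hoeffding, 1948). Navrotskaya & Rabier (2015) study how properties pass between a U-statistic and its kernel. Setting variables to a reference value underlies the anchored decomposition (Kuo et al., 2010). Proposition 2.1 can also be derived from that decomposition, and we do not claim its statement as new. The choice of a sparsest input is borrowed from the folklore proof that a nonzero multilinear polynomial is nonzero at the indicator vector of a minimal monomial. Our contribution is to apply this choice directly to the pooling kernel, so that no expansion has to be constructed first.

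**Pooling Followed by a Decoder.** Theorem 2.1 concerns the pooling layer alone. Adding a network after it raises different questions about latent dimension and width, studied by Wagstaff et al. (2022), Zweig & Bruna (2022) and Syed et al. (2026).

## 4 Conclusions

The Janossy hierarchy is strict because a nonzero $(k-1)$-ary pooled function must be nonzero on some input with at most $k-1$ non-blank entries, whereas a $k$-ary one need not be. This explanation requires no structure on the feature space, holds at every length $n\ge k$, and covers both averages and maxima.

## A Proofs of Results

**Proposition 2.1.** *Let $0\le m\le n$ and $a\in\mathbb H$. If $\bar{\bar f}\in\mathcal F_m$ is nonzero somewhere on $\mathbb H^n$, then it is nonzero at some $(x_1,\dots,x_m,a,\dots,a)\in\mathbb H^n$.*

*Proof.* Write $\vec f(\boldsymbol x)$ for $\vec f(n,\boldsymbol x)$. Reordering the arguments of $\vec f$ only reindexes the sum in equation 1. We may therefore average $\vec f$ over these reorderings and assume that it is symmetric.

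By hypothesis, $\vec f(\boldsymbol x)\ne0$ for some $\boldsymbol x\in\mathbb H^m$. Choose such an $\boldsymbol x$ with the fewest entries different from $a$, and put $\boldsymbol h=(\boldsymbol x,a,\dots,a)\in\mathbb H^n$. Each term of equation 1 applies $\vec f$ to $m$ of the entries of $\boldsymbol h$.

- If these include every entry different from $a$, they form a reordering of $\boldsymbol x$, and the term is $\vec f(\boldsymbol x)$.
- Otherwise the term is $0$, by the choice of $\boldsymbol x$.

The identity permutation gives a term of the first kind. Hence $\bar{\bar f}(\boldsymbol h)$ is a positive multiple of $\vec f(\boldsymbol x)\ne0$. ∎

**Theorem 2.1.** *If $|\mathbb H|>1$ and $k\ge1$, then $\mathcal F_{k-1}\subsetneq\mathcal F_k$. Moreover, one function in $\mathcal F_k$ differs from every member of $\mathcal F_{k-1}$ on $\mathbb H^n$, for every $n\ge k$.*

*Proof.*

($\mathcal F_{k-1}\subseteq\mathcal F_k$): A $(k-1)$-ary kernel is a $k$-ary kernel that ignores its last entry.

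($\mathcal F_k\not\subseteq\mathcal F_{k-1}$): Take distinct $a,b\in\mathbb H$ and a nonzero $v\in\mathbb F$. Let $\vec w$ be the $k$-ary kernel equal to $0$ on tuples containing $a$ and to $v$ on all others. At any length $n\ge k$,

$$
\bar{\bar w}(b,\dots,b)=v\ne0,\qquad \bar{\bar w}(x_1,\dots,x_{k-1},a,\dots,a)=0\quad\text{for all }x_1,\dots,x_{k-1}\in\mathbb H,
$$

because any $k$ entries of the second sequence include an $a$. By Proposition 2.1 with $m=k-1$, no member of $\mathcal F_{k-1}$ has both properties. ∎

**Proposition 2.2.** *Theorem 2.1 remains true if kernels take values in $[0,\infty)^d$, $d\ge1$, and the average in equation 1 is replaced by the coordinatewise maximum.*

*Proof.* In the proof of Proposition 2.1, symmetrize $\vec f$ by taking its maximum over reorderings. The terms at $\boldsymbol h$ are again $\vec f(\boldsymbol x)$ or $0$, and the former occurs, so their maximum is $\vec f(\boldsymbol x)\ne0$. The proof of Theorem 2.1 then applies unchanged, with any nonzero $v\in[0,\infty)^d$. ∎
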